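# How Narrow Can a Metric Residual Network Be and Still Reach Every Goal?

Claude

*Autonomous unpublished manuscript*

## Abstract

In goal-conditioned reinforcement learning, a metric residual network (MRN) scores a state against a goal by adding a Euclidean distance to a max-coordinate residual. Its universal approximation theorem does not explain this sum, since the proof sets the Euclidean part to zero. We show that the sum can be far more economical than either part.

We consider deterministic environments with $n$ mutually reachable states in which waiting is allowed. States and goals are encoded separately, and the agent moves to the successor state with the best score. To reach every goal, either part alone needs width at least $n-1$ in the worst case, as does a bilinear score. We construct, for every such environment, an MRN of total width $2^{O(\sqrt{\log n})}$ that reaches every goal.

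Our main theorem shows that this is optimal in the worst case, up to the constant in the exponent. It assumes that the scores are at most a fixed polynomial in $n$ times their smallest decrease in a greedy step. Without this assumption, width three suffices on the hard instance, a one-way ring. If states and goals share an encoder and the Euclidean width is unrestricted, the worst-case residual width is $\Theta(\log n)$. All results concern representation rather than training.

## 1 Introduction

In goal-conditioned reinforcement learning (GCRL), one agent must be able to steer its environment to any requested goal. A common approach is to embed states and goals in a latent space and compare them with a fixed function. The choice of this function determines how many latent coordinates are needed.

Liu et al. (2022) proposed the metric residual network (MRN), which adds a Euclidean *metric part* to an asymmetric *residual part*. They proved that, with enough residual coordinates, it approximates every continuous quasipseudometric on a compact space. In their ablation, both parts were needed for the best performance. Their approximation proof, however, uses only the residual, and on $n$ states it spends up to $n$ coordinates. This leaves open whether the two parts together can do something at small width that neither can do alone.

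In this work, we answer that question for the task of reaching the goal. Our environments are deterministic, have $n$ mutually reachable states, and allow waiting. The critic scores the next state against the goal. Its *range* is the ratio of its largest score to its smallest decrease in a greedy step. Our contributions are as follows.

- **A construction.** With separate state and goal encoders, every such environment has an MRN of total width $2^{O(\sqrt{\log n})}$ and range $O(n\sqrt{\log n})$ whose greedy policy reaches every goal (Thm. 1). Its routes need not be shortest. On a one-way ring, either part alone needs width at least $n-1$.
- **A matching lower bound.** On the ring, every successful MRN of polynomial range has width $2^{\Omega(\sqrt{\log n})}$ (Thm. 2). The encoders may be arbitrary functions. Some restriction on the range is necessary (Prop. 2).
- **Shared encoders.** If one encoder serves both states and goals and the metric part may have any width, then $\Theta(\log n)$ residual coordinates are necessary and sufficient in the worst case (Thm. 3).

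## 2 Preliminaries

This section fixes the environments, the critics and the notion of success. Logarithms are in base two.

### 2.1 Goal-conditioned Environments

An *environment* has a set $\mathcal S$ of $n\ge3$ states and a deterministic transition map $T$. Each state has a waiting action, and each state can be reached from every other. Goals are states. The reward is $0$ if $T(s,a)=g$ and $-1$ otherwise. Write $\operatorname{dist}(x,g)$ for the least number of steps from $x$ to $g$. For a discount $\gamma\in(0,1)$,
$$Q^*(s,a,g)=-\frac{1-\gamma^{\operatorname{dist}(T(s,a),g)}}{1-\gamma}.$$
The *ring* has states $0,\dots,n-1$, and its only move besides waiting is $x\to x+1 \bmod n$.

### 2.2 Critics and Greedy Policies

Like $Q^*$, our critics depend on $(s,a)$ through the next state: $Q(s,a,g)=-d(T(s,a),g)$. An *MRN* has the form
$$d(x,g)=\|\phi(x)-\psi(g)\|_2+\max_{k\in[K]}\big(u_k(x)-v_k(g)\big)_+, \tag{1}$$
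where $\phi,\psi:\mathcal S\to\mathbb R^D$ and $u,v:\mathcal S\to\mathbb R^K$ are arbitrary. Its *width* is $W=D+K$.

The encoders are *shared* if $\phi=\psi$ and $u=v$, in which case $d$ is a quasipseudometric on $\mathcal S$. Liu et al. analyze the shared form and implement separate encoders. Their encoders also see the current state, a case we treat in Sec. 3.4.

We call $d$ *successful* if its *gap*
$$\Delta=\min_{x\ne g}\ \max_a\ \big[d(x,g)-d(T(x,a),g)\big]$$
is positive. If $\Delta>0$, greedy steps lower the score until $g$ is reached. The agent then stays, because $g$ is the unique minimizer of $d(\cdot,g)$. If $\Delta=0$, waiting forever is greedy at some $x\neq g$. Thus success means that every greedy policy reaches every goal from every state.

The *range* of a successful critic is $\max|d|/\Delta$. It measures the relative precision needed to act, since errors smaller than $\Delta/2$ preserve success.

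## 3 The Width of Metric Residual Networks

We first examine each part alone, and then give the construction and the lower bound for their sum. Lastly, we consider other choices of encoders.

### 3.1 One Part Alone

**Proposition 1.** *Let $d$ be successful on the ring, with any range.*

1. *If $d$ is an MRN with $D=0$, then $K\ge n$.*
2. *If $d$ is a strictly increasing function of $a(x)+b(g)+\langle\phi(x),\psi(g)\rangle$, with $\phi,\psi$ taking values in $\mathbb R^D$, then $D\ge n-1$. This includes bilinear critics and MRNs with $K=0$.*

The Euclidean case of part 2 is due to Bogomolnaia and Laslier (2007). Appendix A.1 gives a short proof of both parts.

### 3.2 Both Parts Together

**Theorem 1 (Construction).** *In any environment, choose $m\geq1$ landmark states and assign a landmark $z(g)$ to each goal $g$. There is a successful MRN of width $m\,2^{O(\sqrt{\log n})}$ and range $O(mn\sqrt{\log n})$ whose greedy policies go from $x$ to $g$ in at most*
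$$\operatorname{dist}(x,z(g))+\operatorname{dist}(z(g),g)$$
*steps.*

One landmark is enough for success. More landmarks improve the guarantee: the excess over a shortest route is at most the length of a round trip between $g$ and $z(g)$.

To see why the parts cooperate, consider the ring. Its distance is $g-x+n\,\mathbf 1[x>g]$, so the task is to compare two integers. Write them with about $\sqrt{\log n}$ digits each. A comparison must establish that some digits *agree* and that the next one *differs*.

A residual coordinate can cheaply certify that a set of digits differ. It cannot cheaply certify that the other digits agree. The metric part supplies this information by charging for every agreement. The residual earns a corresponding amount for every difference it certifies, so the winning coordinate must certify them all. Charges and earnings then sum to a constant, and only the comparison remains. The full proof is in Appendix A.2.

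### 3.3 A Matching Lower Bound

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For every $\beta\ge1$ and every $n\ge n_0(\beta)$, an MRN that is successful on the ring and has range at most $n^\beta$ has width*
$$W\ge 2^{c\sqrt{\log n}/\beta}.$$

Hence, for each fixed $\beta>1$, the worst-case width needed at range $n^\beta$ is $2^{\Theta(\sqrt{\log n})}$.

The proof is in Appendix A.3. It finds large blocks of state–goal pairs on which the score barely depends on the state and a single residual coordinate is active. On such a block, the metric part is nearly *additive*, meaning a function of the state plus a function of the goal. Restricting to the block's rows or to its columns roughly halves a determinant-based measure of complexity, at the cost of a factor $\operatorname{poly}(W)$ in size.

After about $\log W$ restrictions, the metric part is nearly additive on all that remains. Success rules this out on two or more indices, which gives $n\le W^{O(\log W)}$.

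The assumption on the range cannot be removed.

**Proposition 2.** *With unrestricted range, the ring has a successful MRN with $D=2$ and $K=1$.*

The construction is in Appendix A.4.

### 3.4 Other Choices of Encoders

**Shared encoders.** Thm. 2 covers shared encoders, but the construction in Thm. 1 uses separate ones. In the shared case we determine how wide the residual must be.

**Theorem 3.** *Every environment has a successful MRN with shared encoders, $D\le n-1$, $K=O(\log n)$ and range $O(n^2\log n)$. On the ring, every successful MRN with shared encoders has $K\ge\log n-1$, whatever its range and its value of $D$.*

Appendix A.5 contains the proof.

**Encoders that see the current state.** The implemented MRN and the bilinear value network (BVN) of Hong et al. (2022) encode $(s,a)$ and $(s,g)$. The second encoder can then output the best action itself, so success alone needs only constant width. Our bounds apply once the critic must *rank* actions.

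To see this, add a start state $s_0$ with $n$ actions, one leading to each state of the ring. A critic orders these actions as $Q^*$ does, for every goal on the ring, exactly when $(a,g)\mapsto-Q(s_0,a,g)$ is successful on the ring. The following table therefore describes both tasks. For ranking, the range is that of this function.

| Critic | Width needed on the ring |
|---|---|
| Bilinear (for ranking, BVN) | at least $n-1$ |
| Metric part alone | at least $n-1$ |
| Residual part alone | at least $n$ |
| MRN, range at most $n^\beta$ for fixed $\beta>1$ | $2^{\Theta(\sqrt{\log n})}$ |
| MRN, unrestricted range | at most $3$ |

## 4 Related Work

Factored goal-conditioned critics include the bilinear models of Schaul et al. (2015) and Hong et al. (2022). Architectures that enforce the triangle inequality were developed by Pitis et al. (2020), Wang and Isola (2022a,b) and Liu et al. (2022). Their approximation guarantees concern distances. The construction of Liu et al., stated for finite spaces by Wang and Isola (2022b), gives a successful critic of width $n$. We know of no earlier sublinear guarantee for all environments, and no earlier lower bound for greedy success with the sum (1). Hyeon et al. (2026) also distinguish value prediction from action selection, through the information that a goal representation retains.

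Success is the directed analogue of greedy embedding (Papadimitriou and Ratajczak 2005). Every connected undirected graph has a greedy embedding in the hyperbolic plane (Kleinberg 2007). On the directed ring, success forces the cyclic preference profile studied by Bogomolnaia and Laslier (2007).

The residual part is a max-plus factorization; see Develin, Santos and Sturmfels (2005), who also use short covers of the relation "not equal". Routing through a landmark's trees and testing ancestry with two traversals are standard. The weights in Lemma 1 follow the balancing idea of Aurenhammer, Hoffmann and Aronov (1998). The lower bound in Thm. 3 ends with the classical coloring argument for shift graphs, due to Erdős and Hajnal.

The closest precedent for the proof of Thm. 2 is the rank-halving argument of Nisan and Wigderson (1995). That argument uses exactly constant blocks of a low-rank matrix. Our blocks are only approximately additive, and a Euclidean distance matrix can have full rank. Lemma 2 and its two applications handle these differences.

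## 5 Conclusion

In deterministic environments with mutually reachable states and waiting, the two parts of an MRN achieve at subpolynomial width what either alone may need linear width to do. With separate encoders and polynomial range, the worst-case width for greedy success is $2^{\Theta(\sqrt{\log n})}$. The bounds are asymptotic, and we do not show that training finds these critics. The optimal total width with shared encoders remains open.

## References

- Aurenhammer, F.; Hoffmann, F.; Aronov, B. 1998. Minkowski-type theorems and least-squares clustering. *Algorithmica*.
- Bogomolnaia, A.; Laslier, J.-F. 2007. Euclidean preferences. *Journal of Mathematical Economics*.
- Develin, M.; Santos, F.; Sturmfels, B. 2005. On the rank of a tropical matrix. arXiv:math/0312114.
- Hong, Z.-W.; Yang, G.; Agrawal, P. 2022. Bilinear value networks. *ICLR*.
- Hyeon, J.; Park, W.; Ahn, H.; Moon, T. 2026. Action-sufficient goal representations. arXiv:2601.22496.
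- Kleinberg, R. 2007. Geographic routing using hyperbolic space. *INFOCOM*.
- Liu, B.; Feng, Y.; Liu, Q.; Stone, P. 2022. Metric residual networks for sample efficient goal-conditioned reinforcement learning. arXiv:2208.08133.
- Nisan, N.; Wigderson, A. 1995. On rank vs. communication complexity. *Combinatorica*.
- Papadimitriou, C.; Ratajczak, D. 2005. On a conjecture related to geometric routing. *Theoretical Computer Science*.
- Pitis, S.; Chan, H.; Jamali, K.; Ba, J. 2020. An inductive bias for distances: neural nets that respect the triangle inequality. *ICLR*.
- Schaul, T.; Horgan, D.; Gregor, K.; Silver, D. 2015. Universal value function approximators. *ICML*.
- Schoenberg, I. J. 1935. Remarks to Maurice Fréchet's article. *Annals of Mathematics* 36.
- Wang, T.; Isola, P. 2022a. On the learning and learnability of quasimetrics. arXiv:2206.15478.
- Wang, T.; Isola, P. 2022b. Improved representation of asymmetrical distances with interval quasimetric embeddings. arXiv:2211.15120.

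## A Theory

### A.1 Proof of Prop. 1

Success on the ring means that $d(\cdot,g)$ strictly decreases along $g+1,g+2,\dots,g$, with indices modulo $n$.

For part 1, we have $d(g+1,g)>0$. Let coordinate $k$ attain this value. For $x\ne g+1$,
$$u_k(x)-v_k(g)\le d(x,g)<u_k(g+1)-v_k(g).$$
So every state is the unique maximizer of some $u_k$, and $K\ge n$.

For part 2, we may take the increasing function to be the identity. Put $L_{xg}=d(x,g)-d(x+1,g)$. Then $L_{xg}>0$ for $x\ne g$, and each column of $L$ sums to zero.

If $D\le n-2$, some nonconstant $y\in\mathbb R^n$ satisfies $\sum_x y_x(\phi(x)-\phi(x+1))=0$. Then
$$\sum_x y_xL_{xg}=\sum_x(y_x-y_g)L_{xg}$$
does not depend on $g$. But it is negative when $g$ maximizes $y$ and positive when $g$ minimizes $y$. ∎

### A.2 Proof of Thm. 1

**A successful score.** For each landmark $z$, fix a tree of shortest paths from $z$. Put $h(x)=\operatorname{dist}(z,x)$ and $b(x)=\operatorname{dist}(x,z)$. Whenever a goal $g$ is under discussion, these objects refer to $z=z(g)$. Counting a state as its own ancestor, define
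$$F(x,g)=\begin{cases}h(g)-h(x)&\text{if $x$ is an ancestor of $g$},\\ h(g)+b(x)&\text{otherwise.}\end{cases} \tag{2}$$
Then $F(g,g)=0$ and $0\le F(x,g)\le h(g)+b(x)\le2n$.

Every $x\ne g$ has a successor at which $F$ is smaller by at least $1$. From an ancestor of $g$, move down the tree toward $g$. From any other state, move one step closer to $z$. It therefore suffices to represent $\kappa+F$ in the form (1), for a constant $\kappa=O(mn\sqrt{\log n})$.

**Codes.** Number each tree in preorder twice, visiting children in opposite orders. Call the numberings $p_1,p_2:\mathcal S\to\{0,\dots,n-1\}$. Then $x$ is an ancestor of $g$ exactly when $p_1(x)\le p_1(g)$ and $p_2(x)\le p_2(g)$.

Let $L=\lceil\sqrt{\log n}\rceil$ and $q=2^L$. Writing both numbers with $L$ digits in base $q$ gives a code $c^z(x)$ with $2L$ positions. Let $H(x,g)$ be the set of positions at which $c^{z(g)}(x)$ and $c^{z(g)}(g)$ differ.

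**The metric part.** Put $N=2L(m+3)$ and $\lambda=2n\sqrt N$. Let $\phi(x)$ be $\lambda$ times the concatenated one-hot encodings of all digits of all $m$ codes of $x$. Let $\psi(g)$ equal $-\phi(g)$ on the block belonging to $z(g)$, and zero elsewhere. Then $D=2Lqm$ and
$$\|\phi(x)-\psi(g)\|_2=f(|H(x,g)|),\qquad f(t)=\lambda\sqrt{N-2t}.$$
For $0\le t<2L$ we have $f(t)-f(t+1)\ge\lambda/\sqrt N=2n$. Set $\kappa=f(0)=2nN$. The residual must equal
$$G(x,g)=\kappa-f(|H(x,g)|)+F(x,g)\ge0 .$$

**The residual part.** A *coloring* assigns $0$ or $1$ to each pair (position, digit). It *separates* $(x,g)$ if, at every position in $H(x,g)$, it gives $1$ to the digit of $x$ and $0$ to the digit of $g$. A uniformly random coloring does so with probability at least $16^{-L}$. By a union bound, some family of $\lceil3\cdot16^L\ln n\rceil$ colorings contains a separating coloring for every pair.

Create one coordinate for each choice of a landmark $z$, a coloring in the family, a set $Y$ of positions, and a tag. The tag is either *plain* or a pair $(t,\tau)\in\{1,2\}\times\{0,\dots,q-1\}$. The latter is allowed only if $Y$ contains a position of $p_t$. A pair $(x,g)$ *passes* this coordinate if:

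- $z(g)=z$;
- at each position in $Y$, the coloring gives $1$ to the digit of $c^z(x)$ and $0$ to that of $c^z(g)$;
- for a tag $(t,\tau)$, we have $c^z_\ell(x)>\tau\ge c^z_\ell(g)$, where $\ell$ is the most significant position of $p_t$ in $Y$.

The passing pairs form a product set. We can therefore choose $u_k,v_k$ so that, on this set,
$$u_k(x)-v_k(g)=\kappa-f(|Y|)+h(g)+\begin{cases}-h(x)&\text{for the plain tag},\\ b(x)&\text{otherwise.}\end{cases}$$
Taking $u_k$ very negative on the other states and $v_k$ very large on the other goals makes the difference negative on all other pairs.

No coordinate exceeds $G$. Indeed, passing implies $Y\subseteq H=H(x,g)$, and there are three cases.

- If $Y\ne H$, then $f(|Y|)\ge f(|H|)+2n$. The value is at most $\kappa-f(|H|)\le G$.
- If $Y=H$ and the tag is plain, the value is at most $G$ because $h(g)-h(x)\le F(x,g)$.
- If $Y=H$ and the tag is $(t,\tau)$, then $p_t(x)>p_t(g)$. So $x$ is not an ancestor of $g$, and the value equals $G$.

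Some coordinate attains $G$. Take $z=z(g)$, $Y=H$ and a separating coloring. If $x$ is an ancestor of $g$, use the plain tag. Otherwise choose $t$ with $p_t(x)>p_t(g)$, and let $\tau$ be the digit of $p_t(g)$ at their first difference.

Thus $d=\kappa+F$, with
$$K\le m\lceil3\cdot16^L\ln n\rceil\,4^L(2q+1)=m\,2^{O(\sqrt{\log n})}.\qquad∎$$

### A.3 Proof of Thm. 2

In this section, $\|X\|$ is the largest absolute entry of a matrix $X$. Given a matrix $B$ and index sets $A,C$, define $\partial B[A,C]$ to have rows $(i,i')\in A^2$, columns $(j,j')\in C^2$, and entries
$$B_{ij}-B_{i'j}-B_{ij'}+B_{i'j'}.$$
Its rank is at most that of $B$, and it vanishes when $B$ is additive on $A\times C$. Put $\operatorname{osc}_B(J)=\|\partial B[J,J]\|$.

**Lemma 1.** *Let $A,C$ be finite nonempty sets, $u:A\to\mathbb R^m$ and $v:C\to\mathbb R^m$. There are $A'\subseteq A$ and $C'\subseteq C$, with $|A'|\ge|A|/m$ and $|C'|\ge|C|/m$, such that a single index $k$ maximizes $u_k(i)-v_k(j)$ throughout $A'\times C'$.*

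*Proof.* The function
$$w\mapsto\sum_{i\in A}\max_k\,(u_k(i)-w_k)+\frac{|A|}{m}\sum_kw_k$$
is convex and piecewise linear. It is bounded below, since a maximum is at least a mean. So it has a minimizer $w$.

Let $A_k$ consist of the $i$ for which $k$ maximizes $u_k(i)-w_k$. Lowering $w_k$ changes the function at rate $|A_k|-|A|/m$. Hence $|A_k|\ge|A|/m$ for every $k$.

Some $k$ maximizes $w_k-v_k(j)$ for at least $|C|/m$ columns $j$. Take these columns and $A'=A_k$, and add the two maximized expressions. ∎

**Lemma 2 (Approximate rank halving).** *Let $r\ge2$ be an integer and $0<\theta\le1/100$. There is an integer $t=O(\log r+\log\log(1/\theta))$ for which the following holds.*

*Let $q\geq1$, and let $B$ be an $I\times I$ matrix of rank at most $r$, with $\operatorname{osc}_B(I)\le1$ and $|I|\ge q^t$. Suppose that every $J\subseteq I$ with $|J|\ge q$ and $\operatorname{osc}_B(J)>12\theta$ contains sets $A,C$, each of size at least $|J|/q$, such that $\partial B[A,C]=U+V$ with*
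$$\|U\|\le\frac{\theta}{4r^2},\qquad\operatorname{rank}V\le1,\qquad\|V\|\le\frac{\operatorname{osc}_B(J)^2}{400r^2}.$$
*Then some $J\subseteq I$ with $|J|\ge|I|/q^t$ has $\operatorname{osc}_B(J)\le12\theta$.*

*Proof.* Let $\mu(X)$ be the largest absolute value of a minor of $X$, counting the empty minor as $1$. Consider square matrices $N,N'$ of the same order, at most $2r$. Expand a minor of $N+N'$ into products of a minor of $N'$ and the complementary minor of $N$. The terms that use a minor of $N'$ of order $k$ contribute at most
$$\binom{2r}{k}^2k!\,\|N'\|^k\mu(N)\le\frac{(4r^2\|N'\|)^k}{k!}\,\mu(N).$$
It follows that
$$\frac{\mu(N+N')}{\mu(N)}\le\begin{cases}\exp(4r^2\|N'\|)&\text{always},\\ 1+4r^2\|N'\|&\text{if }\operatorname{rank}N'\le1.\end{cases} \tag{3}$$

Define the potential $y(J)=\theta\,\mu(\partial B[J,J]/\theta)$. Minors of order above $r$ vanish, so
$$\operatorname{osc}_B(J)\le y(J)\le(r/\theta)^r.$$

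Take $J,A,C$ as in the hypothesis. Choose square submatrices $X$ of $\partial B[A,A]/\theta$ and $Y$ of $\partial B[C,C]/\theta$ that attain $\mu$. Form $N$ from $\partial B[J,J]/\theta$ by listing the rows of $X$ and then those of $Y$, and likewise for columns. Repeated rows or columns only produce zero minors, so $\mu(N)\le y(J)/\theta$.

The upper right block of $N$ is a submatrix of $(U+V)/\theta$. Subtracting its two summands, padded with zeros, leaves a block triangular matrix of determinant $\det X\det Y$. Two applications of (3) give
$$y(A)\,y(C)\le e\,y(J)\Big(\theta+\frac{\min\{1,y(J)\}^2}{100}\Big).$$
So one of $A,C$ has potential at most $\Gamma(y(J))$, where
$$\Gamma(y)=\max\Big\{\sqrt{6\theta y},\ \tfrac14\sqrt y\,\min\{1,y\}\Big\}.$$

Start from $I$ and repeatedly pass to this subset, stopping once the oscillation is at most $12\theta$. Each step divides the size by at most $q$. The potential passes through three stages.

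1. Always $16\,\Gamma(y)\le\sqrt{16y}$. Hence $y\le1/8$ after $O(\log r+\log\log(1/\theta))$ steps.
2. For $y\le1$, we have $\Gamma(y)\le\max\{\sqrt{6\theta},y^{3/2}\}$. Hence $y\le\sqrt{6\theta}$ after $O(\log\log(1/\theta))$ more steps.
3. For $y\le\sqrt{6\theta}$, we have $\Gamma(y)=\sqrt{6\theta y}\le\sqrt{6\theta}$. Hence $y\le12\theta$ after $O(\log\log(1/\theta))$ more steps.

The process therefore stops within $t$ steps. ∎

**Setup.** Rescale the critic so that its gap is $1$ and $0\le d\le n^\beta$. Suppose that $W<2^{c\sqrt{\log n}/\beta}$, where $c\le1$ is a small absolute constant and $n$ is large in terms of $\beta$. Put $\Lambda=W+3=n^{o(1)}$ and $\delta=n^{-1/8}$.

For $i,j\in\{1,\dots,n-1\}$, write
$$d_{ij}=d(i,j-1)=E_{ij}+P_{ij},$$
where $E$ is the metric part and $P$ is the residual. After adding a coordinate $u_0=v_0=0$, the residual is a maximum of $K+1$ additive matrices.

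Let $s_j=d_{jj}-d(0,j-1)\in[1,n^\beta]$. The score for goal $j-1$ decreases along $j,\dots,n-1,0,\dots,j-1$. Therefore:

- on the rows $i\ge j$, column $j$ decreases, by at most $s_j$ in total;
- on the rows $i<j$, we have $d_{ij}\le d_{jj}-s_j$.

**Step 1: Normalization.** By the pigeonhole principle, restrict to indices $j$ for which the same coordinate $k$ attains $P_{jj}$ and $s_j\in[s,2s)$, for some $s\ge1$. For such indices $P_{ij}\ge P_{jj}+u_k(i)-u_k(j)$, so
$$0\le d_{jj}-d_{ij}\le E_{jj}-E_{ij}+u_k(j)-u_k(i). \tag{4}$$
Adding the same inequality with $i$ and $j$ exchanged gives
$$E_{ii}+E_{jj}-E_{ij}-E_{ji}\ge s\qquad(i\ne j). \tag{5}$$

By (5), at most one index has $E_{jj}<1/2$. Discard it, and restrict to indices with $E_{jj}$ in one dyadic interval $[M_0,2M_0)$. By (4), the numbers $u_k(j)$ now vary by at most $2M_0$. At the cost of a further factor $O(\delta^{-2})$, we may assume that $E_{jj}$ and $u_k(j)$ each vary by at most $\delta M_0$. The remaining set $I$ has size at least $n^{3/4-o(1)}\ge\sqrt n$.

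Let $M=\max_{i,j\in I}E_{ij}$, $Z=E/M$ and $\sigma=s/M$. By (4), $M\le E_{jj}+2\delta M_0$ for every $j\in I$. Together with (5) and $M_0\le M\le n^\beta$, this shows that on $I$
$$0\le Z_{ij}\le1,\qquad Z_{jj}\ge1-2\delta,\qquad n^{-\beta}\le\sigma\le2, \tag{6}$$
$$\operatorname{osc}_Z(J)\ge\sigma\quad\text{for all }J\subseteq I\text{ with }|J|\ge2. \tag{7}$$
We will contradict (7).

**Step 2: Nearly additive blocks.** Let $m$ be a positive integer, and let $J\subseteq I$ have size at least $2m$. We claim that there are $A,C\subseteq J$ with
$$|A|,|C|\ge\frac{|J|}{4m\Lambda},\qquad\|\partial Z[A,C]\|\le\frac{8\sigma}{m}. \tag{8}$$

Use the smallest $\lceil|J|/2\rceil$ indices as columns. From the other indices, form $m$ consecutive groups of rows, each of size $\lfloor|J|/2m\rfloor\ge|J|/4m$.

Each column decreases by less than $2s$ across these rows. It therefore varies by at most $4s/m$ on at least half of the groups. So some group has this property for at least half of the columns. Apply Lemma 1 to that group and those columns. On the resulting block $\partial P=0$ and $\|\partial d\|\le8s/m$, which proves (8).

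**Step 3: Making all distances close to $M$.** We apply Lemma 2 with
$$B_{ij}=Z_{ij}^2/2,\qquad r=\Lambda,\qquad\theta=\max\{\delta,\sigma/200\}.$$
Squared Euclidean distances have rank at most $D+2$, and $\operatorname{osc}_B(I)\le1$.

Let $w(J)=\max_{i,j\in J}(1-Z_{ij})$. From $1-Z_{ij}\le(1-Z_{ij}^2)+(1-Z_{ji}^2)$ and (6), we get
$$w(J)\le2\operatorname{osc}_B(J)+8\delta. \tag{9}$$
In particular, $w(J)\le3\operatorname{osc}_B(J)$ whenever $\operatorname{osc}_B(J)>12\theta$.

For such a set $J$ of size at least $2m$, take $A,C$ from (8) with $m=51200r^2$, and put $\zeta=8\sigma/m$. Fix $i_0\in A$ and $j_0\in C$, and set
$$a_i=Z_{ij_0},\qquad b_j=Z_{i_0j}-Z_{i_0j_0}.$$
Then $|Z_{ij}-a_i-b_j|\le\zeta$ on $A\times C$, so $|B_{ij}-(a_i+b_j)^2/2|\le2\zeta$.

Both $a$ and $b$ vary by at most $w(J)$. Shrink $A$ by a factor of at most $3600r^2$ so that $a$ varies by at most $w(J)/(3600r^2)$. Now $\partial B[A,C]=U+V$, where $V$ has entries $(a_i-a_{i'})(b_j-b_{j'})$. Thus $V$ has rank at most one, and
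$$\|V\|\le\frac{\operatorname{osc}_B(J)^2}{400r^2},\qquad\|U\|\le8\zeta=\frac{\sigma}{800r^2}\le\frac\theta{4r^2}.$$

The hypothesis of Lemma 2 therefore holds with $q=O(\Lambda^5)$ and $t=O(\log\Lambda+\log\log n)$. We have $t\log q=O(c^2\log n)+o(\log n)$, so $q^t\le n^{1/5}$ if $c$ is small.

The lemma and (9) give $I_1\subseteq I$ with $|I_1|\ge n^{3/10}$ and $w(I_1)\le32\theta$. By (7), $\sigma\le2w(I_1)\le64\theta$. This excludes $\theta=\sigma/200$. Hence $\theta=\delta$, and $Z_{ij}\ge1-32\delta$ on $I_1\times I_1$.

**Step 4: Removing the square root.** On $I_1\times I_1$, the matrix $X_{ij}=1-Z_{ij}^2$ has entries in $[0,64\delta]$. It is an additive matrix plus a matrix of inner products in $\mathbb R^D$, so its rank is at most $D+2$.

Let $p=\lceil8\beta\rceil+8$. Now let $B$ be obtained by applying the degree-$p$ Taylor polynomial of $\sqrt{1-x}$ to each entry of $X$. Rank is submultiplicative under entrywise products, so
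$$\operatorname{rank}B\le\sum_{k=0}^p(D+2)^k\le r:=\Lambda^p=n^{o(1)}.$$
The absolute values of the nonconstant Taylor coefficients sum to $1$. Hence
$$\|B-Z\|\le(64\delta)^{p+1}\le n^{-\beta-1}\le\sigma/n.$$
In particular, $\operatorname{osc}_B(I_1)\le64\delta+8/n\le1$.

Apply Lemma 2 on $I_1$ with $\theta=\sigma/200$ and $V=0$. Its hypothesis follows from (8) with $m=12800r^2$, because
$$\|\partial B[A,C]\|\le\frac{8\sigma}m+\frac{4\sigma}n\le\frac{\theta}{4r^2}$$
for large $n$. Here $q=O(\Lambda^{2p+1})$ and, by (6), $t=O(p\log\Lambda+\log\log(200n^\beta))$. Since $p=O(\beta)$, we again have $t\log q=O(c^2\log n)+o(\log n)$, with an absolute constant in the first term. So $q^t\le n^{1/5}$ if $c$ is small.

We obtain a set $J$ with $|J|\ge n^{1/10}\ge2$ and
$$\operatorname{osc}_Z(J)\le\frac{12\sigma}{200}+\frac{4\sigma}n<\sigma.$$
This contradicts (7). ∎

### A.4 Proof of Prop. 2

Let $\varepsilon=1/(4n)$, and set
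$$u(x)=v(x)=-\varepsilon^x,\qquad\phi(x)=\Big(\frac{x}{2n},0\Big),\qquad\psi(g)=\lambda\big(\varepsilon^g,\sqrt{1-\varepsilon^{2g}}\big).$$
As $\lambda\to\infty$,
$$d(x,g)-\lambda\ \longrightarrow\ -\frac{x\,\varepsilon^g}{2n}+(\varepsilon^g-\varepsilon^x)_+.$$
This limit strictly decreases on each step from $x\ne g$.

- If $x<g$, the residual stays zero and the linear term falls.
- If $g<x<n-1$, the residual rises by at most $\varepsilon^g/(4n)$, while the linear term falls by $\varepsilon^g/(2n)$.
- If $g<x=n-1$, the residual falls by at least $(1-\varepsilon)\varepsilon^g$, while the linear term rises by less than $\varepsilon^g/2$.

These finitely many strict inequalities also hold for a large finite $\lambda$. ∎

### A.5 Proof of Thm. 3

Write $P(x,y)$ for the residual.

**Upper bound.** Take the tree and the score $F$ of (2), with one landmark. We claim that every set $X$ of at least two states splits into parts $X_0,X_1$, each of size at most $5|X|/6$, with two properties. No member of $X_1$ is an ancestor of a member of $X_0$. Each member of $X_0$ is an ancestor of either all or none of $X_1$.

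To see this, give $X$ its inherited forest structure and add a virtual root. Let $m=\lceil|X|/3\rceil$, and take a deepest node with at least $m$ proper descendants. Each of its child subtrees has at most $m$ nodes. So some union of these subtrees has between $m$ and $2m-1$ nodes, and we take that union as $X_1$.

Split $\mathcal S$ recursively, in $L=O(\log n)$ levels. For $x,y$ on opposite sides of a split,
$$F(x,y)=a(x)+h(y),$$
where $a(x)\in\{-h(x),b(x)\}$ depends only on $x$ and the split.

Let $\alpha_\ell=2n(L+1-\ell)$. For each level $\ell\in[L]$ and each $\epsilon\in\{0,1\}$, define one coordinate. In every split at level $\ell$, it equals $\alpha_\ell+a(x)$ on $X_\epsilon$ and $-h(x)$ on $X_{1-\epsilon}$. It is zero on states already isolated.

Suppose that $x$ and $y$ are first separated at level $\ell$. One coordinate at that level has difference $\alpha_\ell+F(x,y)$, and the other has nonpositive difference. Earlier levels contribute at most $2n\le\alpha_\ell$. Later levels contribute at most $\alpha_{\ell+1}+2n=\alpha_\ell$. Hence $P(x,y)=\alpha_\ell+F(x,y)$.

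Put $\kappa=2n\alpha_1$. Define $\rho(x,y)=\kappa-\alpha_\ell$ for such pairs and $\rho(x,x)=0$. For every vector $w$ with zero sum,
$$\sum_{x,y}w_xw_y\,\rho(x,y)^2\le(-\kappa^2+2\kappa\alpha_1n)\,\|w\|_2^2=0.$$
By Schoenberg (1935), a symmetric nonnegative matrix with zero diagonal that satisfies this inequality is the distance matrix of points in $\mathbb R^{n-1}$. Use $\rho$ as the metric part. Then $d=\kappa+F$ off the diagonal and $d(g,g)=0$. So $d$ is successful and has range $O(n^2\log n)$.

**Lower bound.** For $i<j<k$, success on the ring gives
$$d(i,k)>d(j,k),\qquad d(j,i)>d(k,i),\qquad d(k,j)>d(i,j).$$
When these are added, the symmetric parts cancel. The triangle inequality for $P$ then yields
$$P(k,j)+P(j,i)-P(k,i)>P(i,j)+P(j,k)-P(i,k)\ge0.$$

Color each pair $(j,i)$ with $j>i$ by a coordinate attaining $P(j,i)$, allowing the zero coordinate. If $(k,j)$ and $(j,i)$ had the same color, then $P(k,i)\ge P(k,j)+P(j,i)$, which we have just excluded.

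Let $S_j$ be the set of colors of the pairs $(j,i)$ with $i<j$. For $j<k$, the color of $(k,j)$ lies in $S_k\setminus S_j$. The $n$ sets $S_j$ are therefore distinct, and $2^{K+1}\ge n$. ∎
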